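# How many hidden cell types can imitate a changing association? Sharp limits for varying-coefficient mixtures of experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An association that seems to change within a cell type may instead reflect shifting proportions of subtypes that the model omits. Existing tests exclude this explanation by taking the number of latent classes as known. We determine what can be concluded when it is unknown. Let $K_n$ be the largest number of static cell types that $n$ observations can rule out as an explanation of a varying-coefficient mixture of experts. If the regulator may predict cell type, $K_n$ is at most polylogarithmic for Gaussian and negative-binomial experts: that many types, with no association at all, reproduce the data. Under a common dispersion the exact orders are $\log n/\log\log n$ and $\log n$, respectively. If the regulator is conditionally independent of cell type and an association drifts along all $d\le3$ directions of the index, the exact order is $n^{d/4}$. A finite-sample lower confidence bound attains this order without knowing the number of classes or the error distribution. We also quantify the transition between the two regimes and find the exact limiting power for one Gaussian expert.

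## 1. Introduction

Whether a regulator changes its effect on a target gene as cells mature is a basic question about development, and time-resolved single-cell atlases (Qiu et al., 2024) have made it a statistical one. The difficulty is that a tissue is a mixture. A measured association can change within a cell type, or because types with different but fixed associations replace one another.

Zhao, Greenwood and Zhang (2026) introduced the varying-coefficient mixture-of-experts (VCMoE) model to separate these explanations. Building on Jacobs et al. (1991) and Huang et al. (2018), they let both the gate and the experts depend on an index, and derived tests for constant coefficients. In mouse cortex they found that repression of *Bcl11b* by *Satb2* emerges during differentiation. Their analysis uses two classes, with a three-class check. They name the known number of classes and the one-dimensional index as the limitations of the method.

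The first limitation bears on the scientific conclusion itself. The atlas distinguishes hundreds of cell types, and any fitted class may hide subtypes. We therefore ask how many static types it would take to produce the data with no change inside any of them. A continuous drift is a limit of ever finer static mixtures, so only a lower bound on this number can be inferred, as in the one-sided inference of Donoho (1988). The question is how large a bound the data can support.

Tests of mixture order (Li and Chen, 2010; Kasahara and Shimotsu, 2015) and estimation theory for regression mixtures (Do et al., 2022; Zhang and Zhang, 2026) keep the number of components bounded. Approximation theory lets it grow; see Norets (2010) for mixtures of experts. Closest to our negative result are Ma, Wu and Yang (2024), who build on Wu and Verdú (2010). They show that approximating a Gaussian location mixture with bounded mixing distribution to accuracy $\epsilon$ takes, in the worst case, order $\log(1/\epsilon)/\log\log(1/\epsilon)$ components of the given variance. We borrow Gauss quadrature and a low-rank argument from that line of work. Here, however, the same components must serve at every index and covariate value, and their dispersions are free.

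Closest to our positive result are Bonhomme, Lamadon and Manresa (2022), who obtain an approximation error of order $K^{-2/d}$ when $d$-dimensional heterogeneity in a panel is replaced by $K$ groups. Their aim is estimation, and their units can be classified from repeated observations. To our knowledge, no earlier work determines when drift can be told from composition as the number of hidden types grows.

This article makes four contributions.

1. When the regulator may enter the gate, polylogarithmically many static types with zero slopes imitate any VCMoE. Under a common dispersion we determine the exact order of the number needed.
2. We construct a finite-sample lower confidence bound for the number of static associations. It needs no bandwidth, labels or fitted mixture.
3. When the regulator is excluded from the gate, this bound attains the optimal order $n^{d/4}$. For Gaussian experts we determine, up to logarithms, the order at each small departure from exclusion.
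4. For one Gaussian expert we find the limiting power of the best test, including its constant.

Section 2 formulates the problem. Section 3 treats unrestricted gates, Section 4 develops the confidence bound and tests, and Section 5 discusses the implications. All proofs are in the Supplementary Material that follows.

## 2. Varying-coefficient and composition-only models

We observe $n$ independent copies of $(U,X,Z,Y)$. Here $U\in[0,1]^d$, with $d\le3$, is the index, $Z\in[-1,1]^p$ holds the regulators, $X$ holds further gating covariates, and $Y$ is the response. The expert density $\phi(y\mid\theta,\delta)$ is one of the following:

- Gaussian with mean $\theta$ and variance $\delta>0$;
- negative binomial with mean $e^\theta$ and variance $e^\theta+\delta e^{2\theta}$, where $\delta=0$ gives the Poisson.

Under a VCMoE law $P$, the conditional density of $Y$ is

$$
\sum_{c=1}^C\pi_c(u,x,z)\,\phi\{y\mid a_c(u)+b_c(u)^\top z,\ \delta_c(u)\}. \tag{1}
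$$

The gate $\pi_c$ is any measurable probability vector. The slope $b_c$ is the association of interest. We assume (RC 1) and (RC 2) throughout, and (RC 3) where stated.

**(RC 1)** The density $\mu$ of $U$ and the conditional density $q(z\mid u,x)$ of $Z$ are bounded away from zero and infinity.

**(RC 2)** The functions $a_c,b_c,\delta_c$ are twice continuously differentiable on $[0,1]^d$, and $\delta_c>0$.

**(RC 3)** For $u$ in some nonempty open set $O$, the weight $\pi_1$ is bounded away from zero and the Jacobian of $b_1$ has rank at least $m\ge1$.

For $d=1$, (RC 3) says only that some association drifts while its class is present. Classes may cross, merge or vanish.

The *composition-only* hypothesis $\mathcal H(K,\Gamma)$ consists of the laws with the same covariate distribution as $P$ and conditional density

$$
\sum_{j=1}^K w_j(u,x,z)\,\phi(y\mid a_j+b_j^\top z,\ \delta_j),\qquad w_j(u,x,z)\le e^{\Gamma}w_j(u,x,z')\quad\text{for all }z,z'. \tag{2}
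$$

The experts are constant, while the proportions $w_j$ may change arbitrarily with $(u,x)$. The parameter $\Gamma$, in the spirit of Rosenbaum (2002), limits how well the regulator predicts cell type. The case $\Gamma=0$ holds when the regulator is randomized after cell type is determined. The case $\Gamma=\infty$ imposes no restriction.

Two side conditions are part of the definition.

- The tails satisfy $E(e^{|Y|/M}\mid U,X,Z)\le2$. Here $M$ is a sufficiently large constant, for which in particular every expert in (1) satisfies the bound with $3/2$ in place of $2$.
- The parameters satisfy $|a_j|,\|b_j\|_1,\delta_j\le(\log n)^2$, and $\delta_j\ge(\log n)^{-2}$ for Gaussian experts. Only the lower bounds in Theorem 1(c) use this.

Define $K_n(P,\Gamma)$ as the largest $K$ for which some test has level $0.05$ over $\mathcal H(K,\Gamma)$ and power at least $0.95$ at $P$, or zero if there is none. The test may depend on $P$, so an upper bound on $K_n$ limits every method. Implied constants below may depend on $P$ and $M$.

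## 3. Imitation under an unrestricted gate

**Theorem 1.**

(a) *For every $P$ there are $Q_n\in\mathcal H(K,\infty)$, with all slopes equal to zero, such that $\mathrm{TV}(P^n,Q_n^n)\to0$. One can take $K=O(\log n)$ for Gaussian experts and $K=O\{(\log n)^2\}$ for negative-binomial experts.*

(b) *If the gate of $P$ is a softmax with logits affine in $(x,z)$ and coefficients depending on $u$, then $Q_n$ can be given a gate of the same form, with $K=O\{(\log n)^{C+2}\}$.*

(c) *Suppose that (RC 3) holds and all $\delta_c$ equal one constant. For Gaussian experts,*

$$
\Big\{\frac1C-o(1)\Big\}\frac{\log n}{\log\log n}\ \le\ K_n(P,\infty)\ \le\ \{1+o(1)\}\frac{\log n}{\log\log n}.
$$

*For negative-binomial experts, $K_n(P,\infty)\asymp\log n$. Both upper bounds are attained with zero slopes.*

In the imitating population, the regulator is unrelated to the response within every type and at every time. Part (b) shows that the imitator can belong to the softmax VCMoE family itself. Thus, when the regulator enters the gate, evidence for a within-type association can be no stronger than the assumption that hidden types are few.

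## 4. Confidence bounds and hypothesis tests

### 4.1 A lower confidence bound

The bound is valid under a much larger hypothesis than (2). A *latent-slope model* has a latent type $J$ and a slope $B$ that is a function of $(U,J)$. It satisfies the tail condition and the following two requirements.

- Given $(U,X,J)$, the density of $Z$ is within a factor $e^{\pm\Gamma}$ of the known density $q$, where $\Gamma<\infty$.
- Either $Y=B^\top Z+\varepsilon$, with $\varepsilon$ independent of $Z$ given $(U,X,J)$, or $E(Y\mid U,X,Z,J)=\exp(\varepsilon+B^\top Z)$, with $\varepsilon$ a function of $(U,X,J)$. The link is known.

By Bayes' rule this includes $\mathcal H(K,\Gamma)$. It also allows drifting baselines, unspecified errors, and misspecification of $q$ within the stated factor.

Fix a smooth probability density $\rho$ with compact support in $(-1,1)^p$. For a multi-index $\kappa\in\mathbb N_0^p$, put

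$$
T_\kappa=\frac{(-\partial)^\kappa\rho(Z)}{q(Z\mid U,X)}\times
\begin{cases}Y^{|\kappa|}/|\kappa|!&\text{(identity link)},\\ Y&\text{(log link)}.\end{cases}
$$

These statistics estimate weighted moments of $B$. They combine the moment method of Beran and Hall (1992) with integration by parts as in Härdle and Stoker (1989). Let $V_\kappa>0$ be a known bound on $E(T_\kappa^2\mid U)$, which the tail condition supplies. Let $\Lambda=e^\Gamma V_0^{1/2}\bar\mu$, where $\bar\mu$ is a known bound on $\mu$.

Let $\mathbb H$ be the Sobolev space $H^2((0,1)^d)$. Since $d\le3$, its norm can be scaled so that $\sup|g|\le\|g\|_{\mathbb H}$. For a polynomial $\psi(u,b)=\sum_\kappa g_\kappa(u)b^\kappa$ with coefficients in $\mathbb H$, define

$$
\hat L(\psi)=\frac1n\sum_{i=1}^n\sum_\kappa g_\kappa(U_i)T_{\kappa i},\qquad
\|\psi\|^2=\sum_\kappa2^{|\kappa|+p}V_\kappa\|g_\kappa\|_{\mathbb H}^2 .
$$

With $\Delta_n=(n\alpha)^{-1/2}+e^\Gamma-1$ and $\psi_+=\max(\psi,0)$, the bound is

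$$
\hat K=\sup\Big\{\hat L(\psi)-\Delta_n\|\psi\|:\ \ \Lambda\sup_{b\in\mathbb R^p}\int\psi_+(u,b)\,du\le1\Big\}. \tag{3}
$$

The constraint lets any one static slope contribute at most one unit to the population objective. Problem (3) maximizes a concave function over a convex set. Every feasible $\psi$ gives a valid bound, even one chosen from the same data.

**Theorem 2.** *In every latent-slope model in which $B$ takes at most $K$ values, and for every $n$, we have $\Pr(\hat K\le K)\ge1-\alpha$.*

### 4.2 Asymptotic properties

**Theorem 3.** *Suppose that the gate of $P$ does not depend on $z$.*

(a) *Under (RC 3) there are $\epsilon_0,\epsilon_1>0$ such that, whenever $\Delta_n\le\epsilon_0$,*

$$
P^n\big(\hat K\ge\epsilon_1\Delta_n^{-m/2}\big)\ge1-\alpha .
$$

*Hence $K_n(P,\Gamma)\gtrsim(\Gamma+n^{-1/2})^{-m/2}$ for small $\Gamma$ and large $n$.*

(b) *For every $\Gamma$, $K_n(P,\Gamma)\le K_n(P,0)=O(n^{d/4})$.*

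(c) *For Gaussian experts, $K_n(P,\Gamma)=O\{\Gamma^{-d/2}(\log n)^{1+d/2}\}$ uniformly in $0<\Gamma\le1$.*

(d) *If every $b_c$ is constant, then $K_n(P,0)=O\{(\log n)^2\}$, however the intercepts and dispersions vary.*

When $m=d$, which is automatic for $d=1$, parts (a) and (b) give

$$
K_n(P,0)\asymp n^{d/4}
$$

for both response families. The bound $\hat K$ attains this order without knowing $C$. For Gaussian experts and small $\Gamma$, part (c) then shows that $K_n(P,\Gamma)$ equals $(\Gamma+n^{-1/2})^{-d/2}$ up to logarithmic factors. Any fixed departure from exclusion therefore destroys polynomial growth. By part (d), polynomial growth is specific to a drifting association: a drifting baseline cannot produce it.

Theorems 2 and 3 also give a consistent decision with no bound on the number of types. Take $\Gamma=0$ and $\alpha=1/\log n$, and declare drift when $\hat K>n^{1/8}$. The error probability tends to zero under every fixed finite composition-only model, and under every $P$ covered by part (a).

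### 4.3 Exact limiting power

Let $d=p=1$ and $Y=b(U)Z+\sigma\xi$, with no covariate $X$. Suppose that $U$, $Z$ and $\xi\sim N(0,1)$ are independent, $Z$ is symmetric, $\mu$ is continuous and $b'>0$. Write $\mu_b$ for the density of $b(U)$, $z_{1-\alpha}$ for the standard normal quantile, and

$$
\nu=\frac{\{\operatorname{var}(Z^2)\}^{1/2}}{6\sqrt2\,\sigma^2}\Big(\int\mu_b^{1/5}\Big)^{5/2}.
$$

**Theorem 4.** *Let $0<\alpha<1/2$ and $K/n^{1/4}\to\lambda\in(0,\infty)$. The greatest power at $P$ among level-$\alpha$ tests of $\mathcal H(K,0)$ converges to $\Phi(\nu/\lambda^2-z_{1-\alpha})$. Consequently*

$$
K_n(P,0)\sim\{\nu/(2z_{0.95})\}^{1/2}\,n^{1/4}.
$$

For example, if $Z$ is uniform and the slope is uniform on an interval of length $R$, then $K_n(P,0)\sim0.103\,(R/\sigma)\,n^{1/4}$. The least favourable populations round the true slope at random to neighbouring points of randomly shifted grids. Mean-preserving rounding of this kind is the dual quantization of Pagès and Wilbertz (2012).

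## 5. Discussion

Whether drift can be separated from composition depends on the relation between the regulator and the hidden types. If the regulator may predict type, the number of types that can be refuted grows at most polylogarithmically. If it is randomized, that number grows polynomially, and faster with a spatial index along which the slopes vary fully.

In the analysis of Zhao, Greenwood and Zhang (2026), *Satb2* enters both the gate and the experts. Theorem 1 does not contradict their finding, which also has independent biological support. It shows that the assumed number of classes does essential work in an analysis of this form, and that collecting more cells relaxes the assumption very slowly.

Several points remain open. The Gaussian bounds in Theorem 1(c) differ by a factor $C$, and we have no matching lower bounds there for varying dispersions. Theorem 3 is not shown to be tight when $m<d$, and Theorem 4 covers only one expert. We have omitted library-size offsets, have not optimized the constants in (3), and report no numerical study.

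## Supplementary Material

### S1. Quadrature tools

We write $\varphi_\tau$ for the $N(0,\tau^2)$ density and $\|g\|_M=\int e^{|y|/M}|g(y)|\,dy$, with sums in place of integrals for counts. We use two classical facts.

**Trapezoidal rule** (Trefethen and Weideman, 2014, Theorem 5.1). Suppose that $F$ is analytic in $|\operatorname{Im}t|<H$ and tends to zero uniformly there as $|t|\to\infty$. If $\int|F(t+iv)|\,dt\le A$ for all $|v|<H$, then

$$
\Big|h\sum_{j\in\mathbb Z}F(jh)-\int F\Big|\le\frac{2A}{e^{2\pi H/h}-1}. \tag{4}
$$

**Gauss quadrature** (Szegő, 1975). The $K$-point Gauss rule for a weight function has positive weights and is exact to degree $2K-1$. It does not overestimate the integral of any $F$ with $F^{(2K)}\ge0$ on the supporting interval.

Let $(\xi_j,\lambda_j)$ be the nodes and weights for $N(0,1)$. Odd powers integrate to zero, and even powers are not overestimated. Expanding the exponential therefore gives

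$$
0\le1-e^{-v^2/2}\sum_j\lambda_je^{v\xi_j}\le e^{-v^2/2}\sum_{k\ge K}\frac{(v^2/2)^k}{k!}\le\frac{(v^2/2)^K}{K!}. \tag{5}
$$

### S2. Proof of the upper bounds in Theorem 1

Fix a class and the covariates. Write $\theta=a_c(u)+b_c(u)^\top z$, $\delta=\delta_c(u)$ and $f=\phi(\cdot\mid\theta,\delta)$. These parameters range over a compact set, and all bounds below are uniform.

We approximate $f$ by $\tilde f=\sum_j\tilde w_j\phi_j$, where $\tilde w_j\ge0$ and the zero-slope experts $\phi_j$ depend on neither the class nor the covariates. We then average over classes and normalize. If $\|\tilde f-f\|_M=O(n^{-2})$, the resulting $Q$ satisfies the tail condition and $\mathrm{TV}(P^n,Q^n)=O(1/n)$. This forces $K_n$ below the number of experts used.

**Part (a), Gaussian.** Put $s^2=\frac12\min_{c,u}\delta_c(u)$ and $\tau^2=\delta-s^2$. Then $f(y)=\int F(t)\,dt$, where $F(t)=\varphi_\tau(t-\theta)\varphi_s(y-t)$, and

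$$
|F(t+iv)|=F(t)\exp\{v^2(\tau^{-2}+s^{-2})/2\}.
$$

Apply (4) with $H=\sqrt{\log n}$ and $h=\epsilon/\sqrt{\log n}$. For a small constant $\epsilon$, the error is at most $n^{-2}f(y)$. For a large constant $A$, deleting the nodes $t_j=jh$ with $|t_j|>A\sqrt{\log n}$ costs $O(n^{-2})$ in $\|\cdot\|_M$. There remain $O(\log n)$ experts $N(t_j,s^2)$, with weights $h\varphi_\tau(t_j-\theta)$.

**Part (a), negative binomial.** Put $r=1/\delta$ and $\beta=re^{-\theta}$. Then $f(y)=\int F(t)\,dt$, where

$$
F(t)=\operatorname{Poi}(y\mid e^t)\,g(t),\qquad g(t)=c_r\beta^r\exp(rt-\beta e^t),
$$

and $c_r$ normalizes $g$. Direct integration gives $\int|F(t+iv)|\,dt=f(y)(\cos v)^{-y-r}$. For a small fixed $H$ and $|v|<H$, this function of $y$ has bounded $\|\cdot\|_M$ norm.

Thus (4), with $h=\epsilon/\log n$, gives error $O(n^{-2})$. The node $t_j$ contributes $hg(t_j)\exp\{(e^{1/M}-1)e^{t_j}\}$ to the norm. Deleting the nodes with $t_j<-A\log n$ or $e^{t_j}>A\log n$ therefore costs $O(n^{-2})$. There remain $O\{(\log n)^2\}$ Poisson experts.

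**Part (b).** Call a function *exponential-affine* if its logarithm is affine in $(x,z)$, with coefficients depending on $u$. Up to a factor common to all pairs, the weight of $(c,j)$ above is an exponential-affine function times

$$
\exp(-\theta_c^2/2\tau_c^2)\qquad\text{or}\qquad\exp(-e^{t_j}\beta_c).
$$

Multiply all weights by $\exp(\sum_{c'}\theta_{c'}^2/2\tau_{c'}^2)$ or by $\exp(2A\log n\sum_{c'}\beta_{c'})$, respectively. This does not change the normalized gate.

The extra factor is now a product of at most $C$ terms. In the Gaussian case each is $e^{v^2/2}$, with $v$ bounded and affine in $z$. In the other case each is $e^{A'\beta}$, with $0<A'=O(\log n)$ and $\beta$ bounded and exponential-affine.

By (5), or by the Taylor series, each term equals a sum of $O(\log n)$ exponential-affine functions up to relative error $n^{-2}$. Expand the products and give each summand its own copy of expert $j$. This is a softmax gate on $O\{(\log n)^{C+2}\}$ experts.

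**Part (c), Gaussian.** Rescale so that $\delta=1$. Put $\tau^2=K^{-1/2}$ and $s^2=1-\tau^2$. On substituting $t=\tau s\xi$, the integrand $\varphi_\tau(t-\theta)\varphi_s(y-t)$ becomes proportional to $\varphi_1(\xi)e^{v\xi}$, where $v=s\theta/\tau+\tau y/s$.

Use the experts $N(t_j,s^2)$, with $t_j=\tau s\xi_j=O(K^{1/4})$, and the weights

$$
\tilde w_j=\lambda_j\tau s\,\varphi_\tau(t_j-\theta)/\varphi_1(\xi_j).
$$

By (5), $\tilde f=f(1-R)$ with $0\le R\le(v^2/2)^K/K!$. Under $f$, the variable $v$ is normal with mean $\theta/(\tau s)$ and standard deviation $\tau/s$. Its $L_{4K}$ norm is thus $O(K^{1/4})$, and

$$
E_fR^2\le e^{O(K)}K^{K}/(K!)^2=e^{O(K)}K^{-K}.
$$

Normalize each class separately. Its $\chi^2$ divergence from $f$ is at most $E_fR^2/(1-E_fR)^2$. By convexity, $\chi^2(Q\|P)\le e^{O(K)}K^{-K}$. This is $o(1/n)$ when $K\sim(1+\eta)\log n/\log\log n$, for any fixed $\eta>0$. The tail condition holds because $\tilde f\le f$ and $\int\tilde f\to1$.

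**Part (c), negative binomial.** Now $r$ is constant. With $\beta_0=\sup\beta$,

$$
f(y)=\frac{c_r\beta^r}{y!}\int_0^\infty t^ye^{(\beta_0-\beta)t}\cdot t^{r-1}e^{-(\beta_0+1)t}\,dt .
$$

Apply the Gauss rule for the weight $t^{r-1}e^{-(\beta_0+1)t}$. Its nodes depend on neither class nor covariates, and lie between constant multiples of $1/K$ and $K$. The result $\tilde f$ is a positive combination of Poisson laws with these nodes as means.

All Taylor coefficients of $t^ye^{(\beta_0-\beta)t}$ are nonnegative, so $\tilde f\le f$. Summing over $y$ turns this integrand, divided by $y!$, into $e^{(\beta_0+1-\beta)t}$. Exactness to degree $2K-1$ then bounds the missing mass by

$$
\sum_{k\ge2K}\binom{k+r-1}{k}(1-\varpi)^r\varpi^k,\qquad\varpi=1-\frac{\beta}{\beta_0+1}.
$$

As $\varpi$ is bounded away from one, this is $O(n^{-2})$ for some $K=O(\log n)$. The tail condition follows as before. ∎

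### S3. Proof of the lower bounds in Theorem 1(c)

**Step 1: choice of index values.** Integrating out $X$ preserves the forms (1) and (2). Put $\theta_c(u,z)=a_c(u)+b_c(u)^\top z$. By (RC 3) there is a box $O_1\times O_2$, with $O_1\subset O$, on which some partial derivative of $\theta_1$ in $u$ is bounded away from zero. Shrinking the box once for each $c$, we may assume that each $\theta_c$ is either identical to $\theta_1$ there or bounded away from it.

Fix $z\in O_2$ and a small $\eta>0$. Draw $N=\lceil(1+\eta)(K+1)\rceil$ independent uniform points $u_l\in O_1$, and write $\theta_{lc}=\theta_c(u_l,z)$. Since $\theta_{l1}$ has a bounded density,

$$
S_l=\sum_{k\ne l}\sum_c\log^+\frac1{|\theta_{l1}-\theta_{kc}|}
$$

has mean $O(N)$. Call $l$ *good* if $S_l\le AN$. For large $A=A(\eta)$, the expected number of other indices is at most $\eta(K+1)/2$. Hence at least $K+1$ indices are good with probability at least $1/2$.

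**Step 2: interpolating functions.** Let $D=CN$. In the Gaussian case put $\zeta(\theta)=e^{i\theta/\sqrt D}$. Then

$$
\int e^{k^2\delta/(2D)}e^{iky/\sqrt D}\,\phi(y\mid\theta,\delta)\,dy=\zeta(\theta)^k .
$$

In the negative-binomial case put $\zeta(\theta)=\delta e^\theta/(1+\delta e^\theta)$. Then $\phi(k\mid\theta,\delta)=c_k'(1-\zeta)^{1/\delta}\zeta^k$, with $c_k'\gtrsim1/(1+k)$.

For good $l$, take the Lagrange polynomial in $\zeta$ that equals one at $\zeta(\theta_{l1})$ and vanishes at every $\zeta(\theta_{kc})$ with $\theta_{kc}\ne\theta_{l1}$. Its degree is at most $D$. The sum of its absolute coefficients is at most

$$
B_K=e^{O(K)}D^{D/2}\ \ \text{(Gaussian)},\qquad B_K=e^{O(K)}\ \ \text{(negative binomial)}.
$$

Let $f_k$ be the true conditional density at $(u_k,z)$. Replace each power of $\zeta$ by the corresponding function of $y$ above. After enlarging the factor $e^{O(K)}$, we obtain $h_l$ with

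$$
\|h_l\|_\infty\le B_K,\qquad\int h_lf_k=0\ \ (k\ne l),\qquad\Big|\int h_lf_l\Big|\gtrsim1 .
$$

**Step 3: distance from the null.** Let $Q$ have any $K$ static experts and any gate. Its conditional densities $g_k$ at $(u_k,z)$ lie in a space of dimension at most $K$. So there is a relation $\sum_k\gamma_kg_k=0$ over $K+1$ good indices, with $\max_k|\gamma_k|=|\gamma_l|=1$ for some $l$. Therefore

$$
1\lesssim\Big|\int h_l\sum_k\gamma_k(f_k-g_k)\Big|\le B_K\sum_{k=1}^N\|f_k-g_k\|_1 .
$$

Averaging over the $u_k$ and over $z\in O_2$, and using (RC 1), gives $\mathrm{TV}(P,Q)\ge\epsilon_K$, where $\epsilon_K\asymp1/(NB_K)$.

**Step 4: the test.** For fixed experts, the laws obtained by varying the gate form a convex set. By separation in $L_1$, some function $|h|\le1$ satisfies $E_Ph-E_Qh\ge2\epsilon_K$ on this whole set. Hoeffding's inequality gives a test with both errors at most $e^{-n\epsilon_K^2/2}$.

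The admissible lists of $K$ experts have an $n^{-2}$-net in total variation, uniform in $z$, of size $\exp[O\{K(\log n)^2\}]$. For Gaussian experts this is immediate. For negative binomials, couple the gamma mixing variables as averages of one gamma process. This bounds the distance by $|e^\theta-e^{\theta'}|+e^\theta|\delta-\delta'|^{1/2}$, which suffices.

Reject when the tests for all members of the net reject. The level is at most $e^{-n\epsilon_K^2/2}+1/n$. The type II error is at most $\exp[O\{K(\log n)^2\}-n\epsilon_K^2/2]$. For the $K$ considered here, both vanish if $\epsilon_K^{-2}\le n^{1-\eta/2}$.

In the Gaussian case, $\log\epsilon_K^{-2}=\{1+\eta+o(1)\}CK\log K$. So $K\sim(1-2\eta)\log n/(C\log\log n)$ is permitted, and $\eta$ is arbitrary. In the negative-binomial case, $\log\epsilon_K^{-2}=O(K)$, so a small multiple of $\log n$ is permitted. ∎

### S4. Proofs of Theorems 2 and 3

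Put $\omega=1$ for the identity link and $\omega=\int\rho(z)e^{\varepsilon+B^\top z}dz$ for the log link. Define $L(\psi)=E\{\omega\,\psi(U,B)\}$.

**Lemma 1.** *In every latent-slope model, $E(\omega\mid U)\le e^\Gamma V_0^{1/2}$. With probability at least $1-\alpha$, we have $|\hat L(\psi)-L(\psi)|\le\Delta_n\|\psi\|$ simultaneously for all $\psi$.*

*Proof.* Let $Q$ be the law including $J$. Obtain $Q_0$ by replacing the density of $Z$ given $(U,X,J)$ with $q$. Then $e^{-\Gamma}\le dQ_0/dQ\le e^\Gamma$, and the law of $(U,X,J)$ is unchanged. Integration by parts gives

$$
E_{Q_0}(T_\kappa\mid U,X,J)=\omega B^\kappa
$$

for both links. Taking $\kappa=0$ proves the first assertion. Since $\sum_\kappa2^{-|\kappa|-p}=1$, the Cauchy–Schwarz inequality also gives

$$
|E_Q\hat L(\psi)-L(\psi)|\le(e^\Gamma-1)\sum_\kappa V_\kappa^{1/2}\|g_\kappa\|_{\mathbb H}\le(e^\Gamma-1)\|\psi\| .
$$

Let $k_u\in\mathbb H$ represent evaluation at $u$, so that $\|k_u\|_{\mathbb H}\le1$. The centred average $D_\kappa$ of the elements $T_{\kappa i}k_{U_i}$ satisfies $E\|D_\kappa\|_{\mathbb H}^2\le V_\kappa/n$. By Markov's inequality, with probability at least $1-\alpha$,

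$$
\sum_\kappa2^{-|\kappa|-p}\,\|D_\kappa\|_{\mathbb H}^2/V_\kappa\le(n\alpha)^{-1}.
$$

On this event, $\hat L(\psi)-E\hat L(\psi)=\sum_\kappa\langle g_\kappa,D_\kappa\rangle$ is at most $(n\alpha)^{-1/2}\|\psi\|$ in absolute value. ∎

**Proof of Theorem 2.** Let $B\in\{b_1,\dots,b_K\}$. On the event of Lemma 1, every feasible $\psi$ satisfies

$$
\hat L(\psi)-\Delta_n\|\psi\|\le L(\psi)\le\sum_{j=1}^KE\{\omega\,\psi_+(U,b_j)\}\le K. \qquad∎
$$

**Proof of Theorem 3(a).** Shrink $O$ so that each $b_c$ is either identical to $b_1$ on $O$ or nowhere equal to it. Let $S$ be the set of classes of the second kind. By the inverse function theorem we may also assume that, for all $b$ and $t$,

$$
\operatorname{Leb}\{u\in O:|b_1(u)-b|\le t\}\lesssim t^m .
$$

Choose a smooth nonzero $g\ge0$ with compact support in $O$. For $0<t\le1$ set

$$
\chi(u,b)=g(u)\prod_{c\in S}|b-b_c(u)|^2,\qquad\psi_t=\chi\cdot\{1-|b-b_1(u)|^2/t^2\}.
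$$

Squared polynomials vanishing on the atoms are a classical device for mixtures (Lindsay, 1989).

The law $P$ is a latent-slope model with $B=b_J(U)$, and $\chi(U,B)|B-b_1(U)|^2=0$ almost surely. Hence $L(\psi_t)=L(\chi)=:\lambda_0$, which is positive by (RC 3). Also $\|\psi_t\|\le A/t^2$ for a constant $A$.

The function $(\psi_t)_+$ is uniformly bounded, and vanishes unless $u\in O$ and $|b-b_1(u)|\le t$. Thus $\sup_b\int(\psi_t)_+\,du\lesssim t^m$.

Take $t^2=4A\Delta_n/\lambda_0$. On the event of Lemma 1, $\hat L(\psi_t)-\Delta_n\|\psi_t\|\ge\lambda_0/2$. Rescaling $\psi_t$ to be feasible gives $\hat K\gtrsim t^{-m}$. The bound on $K_n$ follows by taking $\alpha=0.05$ and rejecting when $\hat K>K$.

**Proof of Theorem 3(b).** Take a grid $\{u_k\}$ of mesh $h$ in $[0,1]^d$, with multilinear interpolation weights $\lambda_k(u)$. Use the true experts frozen at the grid points, with gate $\pi_c(u,x)\lambda_k(u)$. This law $Q$ has $O(h^{-d})$ experts and $\Gamma=0$.

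Put $\Psi(y)=1+y^2$ for Gaussian experts and $\Psi(y)=1+y$ for negative binomials. The first two derivatives in $u$ of each log expert density are $O(\Psi)$. The relative interpolation error is therefore $O(h^2\Psi^2e^{O(h\Psi)})$.

As $\Psi$ has a uniformly bounded exponential moment, $\chi^2(Q\|P)=O(h^4)$. Taking $h$ to be a small multiple of $n^{-1/4}$ makes $\mathrm{TV}(P^n,Q^n)<0.9$, so the required test cannot exist.

**Proof of Theorem 3(c).** Fix a class and covariates, write $a=a_c(u)$ and $b=b_c(u)$, and take $s,\tau,h,t_j$ as in the Gaussian case of Theorem 1(a).

Round $b$ at random to the vertices $\tilde b_l$ of its cell in the grid $\eta\mathbb Z^p$, with probabilities $\lambda_l$ that preserve the mean. Since the $b_c$ are Lipschitz, $O(\eta^{-d})$ vertices are used in all. Put

$$
D_l=(\tilde b_l-b)^\top z,\qquad G(t)=\sum_l\lambda_l\exp\{(tD_l-D_l^2/2)/\tau^2\}=\frac{\sum_l\lambda_l\varphi_\tau(t-D_l)}{\varphi_\tau(t)} .
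$$

Give the expert with intercept $t_j$, slope $\tilde b_l$ and variance $s^2$ the weight

$$
h\lambda_l\,\varphi_\tau(t_j-a)/G(t_j-a+D_l). \tag{6}
$$

If the sum over $j$ is replaced by an integral, the substitution $t=t_j-a+D_l$ shows that the mixture is exactly $\int\varphi_\tau(t)\varphi_s(y-\theta-t)\,dt=f(y)$.

Set $\eta^2=\epsilon'\Gamma/\log n$, with $\epsilon'$ small. We have $\sum_l\lambda_lD_l=0$ and $|D_l|\le p\eta$. Jensen's inequality gives $G(t)\ge1/2$ for real $t$. For $|v|\le\sqrt{\log n}$ we have $|vD_l/\tau^2|\le1$, so $\operatorname{Re}G(t+iv)\ge G(t)/2$.

Thus $1/G$ is analytic and bounded by $4$ in this strip. The trapezoidal and truncation estimates of S2 apply to each $l$, and give total error $O(n^{-2})$ in $\|\cdot\|_M$.

At the retained nodes, Hoeffding's lemma and Jensen's inequality give $|\log G|=O(\eta^2\log n)$, which is at most $\Gamma/4$ for small $\epsilon'$. Only $G$ makes (6) depend on $z$. After averaging over classes and normalizing, the gate therefore satisfies (2). The number of experts is $O(\eta^{-d}\log n)$, as claimed.

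**Proof of Theorem 3(d).** Apply the construction of Theorem 1(a) to the intercept $a_c(u)$ alone, and attach the constant slope $b_c$ to the resulting experts. This only translates the lattice by the bounded amount $b_c^\top z$, so the error estimates persist. The weights no longer involve $z$. ∎

### S5. Proof of Theorem 4

Gates are arbitrary functions of the index, so we may reparametrize and take $b(u)=u$ on an interval $I$, with continuous positive density $\mu=\mu_b$. Write $\mathcal I=\int\mu^{1/5}$, $\gamma^2=\operatorname{var}(Z^2)$ and $\nu_\lambda=\nu/\lambda^2$.

**Step 1: no test has greater power.** Divide $I$ into $N=\lfloor\sqrt K\rfloor$ blocks of equal $\mu^{1/5}$-mass. Cover each block with a lattice whose spacing $h$ is the block length divided by $\lfloor K/N\rfloor-2$. Shift the lattices uniformly and independently, and let $\zeta$ denote the shifts. At most $K$ points are needed, and uniformly

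$$
h(u)=\{1+o(1)\}\,\mathcal I\,\mu(u)^{-1/5}/K .
$$

Round $u$ at random to its two lattice neighbours, preserving the mean. The rounding variance $v_\zeta(u)$ has average $\bar v(u)=h(u)^2/6$ over $\zeta$. Give each lattice point an expert with that slope, intercept zero and variance $\sigma^2-\bar vEZ^2$. This defines $Q_\zeta\in\mathcal H(K,0)$.

With $\xi=(Y-UZ)/\sigma$, Taylor expansion gives

$$
\ell_\zeta:=\frac{dQ_\zeta}{dP}-1=\frac{v_\zeta(U)Z^2-\bar v(U)EZ^2}{2\sigma^2}(\xi^2-1)+O(K^{-3}),
$$

where the remainder is measured in $L_4(P)$, uniformly in $\zeta$. For $\bar\ell=E_\zeta\ell_\zeta$ it follows that

$$
n\|\bar\ell\|_2^2=\frac{n\gamma^2E\bar v^2}{2\sigma^4}+o(1)\to\frac{\gamma^2\mathcal I^5}{72\sigma^4\lambda^4}=\nu_\lambda^2 .
$$

For independent $\zeta$ and $\zeta'$, the quantity $n\langle\ell_\zeta,\ell_{\zeta'}\rangle$ is a sum of $N$ independent terms, each $O(1/N)$, with total mean $n\|\bar\ell\|_2^2$. It is therefore bounded and tends to $\nu_\lambda^2$ in probability. The same holds for $n\langle\ell_\zeta,\bar\ell\rangle$.

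Put $L_1=E_\zeta\prod_i(1+\ell_{\zeta,i})$ and $L_0=\prod_i(1+\bar\ell_i)$. We have $E_PL_1^2=E_{\zeta,\zeta'}(1+\langle\ell_\zeta,\ell_{\zeta'}\rangle)^n$, with analogous formulas for $E_PL_1L_0$ and $E_PL_0^2$. All three tend to $e^{\nu_\lambda^2}$, so $E_P(L_1-L_0)^2\to0$.

Since $\|\bar\ell\|_4=O(n^{-1/2})$, the central limit theorem gives $\log L_0\Rightarrow N(-\nu_\lambda^2/2,\nu_\lambda^2)$ under $P$. The Neyman–Pearson lemma bounds the power by $\Phi(\nu_\lambda-z_{1-\alpha})+o(1)$.

**Step 2: a quantization inequality.** Divide $I$ into equal bins $I_k$ of length of order $n^{-1/3}$, and put $g=\mu^{-2/5}$. Suppose that $B$ takes at most $K$ values, and that $d_k=E\{(B-U)1(U\in I_k)\}$ satisfies $\sum_k|d_k|=o(1/K)$. We claim that

$$
E\{g(U)(B-U)^2\}\ge\{1-o(1)\}\,\frac{\mathcal I^3}{6K^2}. \tag{7}
$$

Passing to subsequences, we may assume $E(B-U)^2=O(K^{-2})$, since otherwise (7) is trivial. Fix $\eta>0$. Add to the values of $B$ an equally spaced grid of $\lceil\eta K\rceil$ points that includes the ends of $I$. Let $u_-\le u<u_+$ be the neighbours of $u$ in this enlarged set.

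The inequality $(B-U_-)(B-U_+)\ge0$ reads

$$
(B-U)^2\ge v(U)+(B-U)r(U),\qquad v=(u-u_-)(u_+-u),\quad r=u_++u_--2u .
$$

Here $|r|=O(1/K)$. Let $\tilde r$ equal, on each bin, the value of $gr$ at the left end of that bin. Then $|E\{(B-U)\tilde r(U)\}|\le\|\tilde r\|_\infty\sum_k|d_k|=o(K^{-2})$.

On bins containing no point of the enlarged set, $|gr-\tilde r|=o(1/K)$. The other bins have total probability $O(Kn^{-1/3})=o(1)$. Hence $\|gr-\tilde r\|_2=o(1/K)$, and the Cauchy–Schwarz inequality gives $E\{g(U)(B-U)r(U)\}=o(K^{-2})$.

The enlarged set leaves at most $(1+\eta)K+2$ gaps in $I$, with lengths $h_j=O(1/K)$ and left ends $u_j$. By Hölder's inequality,

$$
E\{g(U)v(U)\}=\frac{1+o(1)}6\sum_j\mu(u_j)^{3/5}h_j^3\ge\frac{\{1+o(1)\}\,\mathcal I^3}{6(1+\eta)^2K^2}.
$$

Letting $\eta\to0$ proves (7).

**Step 3: a test attaining the bound.** Put

$$
R=Y-UZ,\qquad W=g(U)(Z^2-EZ^2)(R^2-\sigma^2),\qquad\hat d_k=\frac1{nEZ^2}\sum_iZ_iR_i1(U_i\in I_k).
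$$

Under any $Q\in\mathcal H(K,0)$ we have $R=(B-U)Z+\varepsilon$, with $Z$ independent of $(U,B,\varepsilon)$. By the symmetry of $Z$,

$$
E_QW=\gamma^2E\{g(U)(B-U)^2\},\qquad E_Q\hat d_k=d_k .
$$

The tail condition bounds every moment of $W$ uniformly, and gives $E\sum_k|\hat d_k-d_k|=O(n^{-1/3})$. Under $P$, we have $d_k=0$, $EW=0$ and $EW^2=s^2:=2\sigma^4\gamma^2\mathcal I$.

Fix $\eta>0$. Writing bars for sample means, reject when all three of the following hold:

$$
\sum_k|\hat d_k|\le n^{-0.3},\qquad\big|\overline{W^2}-s^2\big|\le n^{-1/4},\qquad\sqrt n\,\overline W/s\le\nu_\lambda-z_{1-\alpha}-\eta .
$$

The power at $P$ tends to $\Phi(\nu_\lambda-z_{1-\alpha}-\eta)$.

Consider any sequence of null laws whose rejection probabilities stay away from zero. The first condition forces $\sum_k|d_k|=o(1/K)$. By (7),

$$
\sqrt n\,E_QW/s\ge\frac{\gamma^2\mathcal I^3}{6\lambda^2s}-o(1)=\nu_\lambda-o(1).
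$$

The second condition forces $\operatorname{var}_QW\le s^2+o(1)$. By Lyapunov's theorem, or Chebyshev's inequality if the variance vanishes, the third condition has limiting probability at most $\Phi(-z_{1-\alpha}-\eta)<\alpha$. The test therefore has level $\alpha$ for all large $n$.

Letting $\eta\to0$ proves the power formula. The formula for $K_n(P,0)$ follows because the hypotheses are nested in $K$. ∎
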